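# Maximum-Affinity Growth Finds Planted Clusters One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

CAST, a heuristic of Ben-Dor, Shamir and Yakhini for clustering gene expression patterns, builds a cluster by repeatedly adding the element of maximum affinity. Its authors left open the problem of proving anything about its running time or its output.

We show that on a randomly corrupted clique graph this rule alone, run with random tie-breaking and no stopping threshold, lists the clusters one after another. For a fixed error probability and nearly equal clusters of size at least $C\sqrt n\log^{5/2}n$, with high probability all but $O(\sqrt n\log n)$ vertices of every cluster appear consecutively. If the initial affinities are randomized, a similar statement holds for arbitrary cluster sizes and edge densities. For CAST itself, at a fixed error probability, we prove exact recovery in $O(n^2)$ time in two settings: every fixed cluster structure, and up to $cn^{1/5}$ equal clusters when the affinity threshold is tuned to their number.

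## 1 Introduction

Genes that take part in a common process tend to be expressed together, so a natural way to find such groups is to cluster a similarity graph on the genes. Ben-Dor, Shamir and Yakhini [1] modeled this graph as a disjoint union of cliques in which each pair is flipped with probability $\alpha<1/2$. They proved that an exhaustive sampling algorithm handles a bounded number of clusters of linear size. On real data they used a different algorithm, the Cluster Affinity Search Technique (CAST). CAST reuses the same edges in many decisions, and they posed its analysis as an open question.

The main step of CAST adds to the current set a vertex with the most neighbors in it. Run to the end, this is the maximum cardinality search of Tarjan and Yannakakis [16]. With many equal clusters, there is no evident reason for it to find any of them. Degrees carry no information, the first vertices come from unrelated clusters, and no cluster is favored. Moreover, whenever a cluster wins a step it loses its best candidate.

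We prove that the rule breaks this symmetry by itself. The following statements hold with high probability when ties are broken uniformly at random.

- **The unmodified rule** (Theorem 2.7). Let the edge probabilities be fixed. Suppose that all clusters other than singletons have nearly the same size, at least $C\sqrt n\log^{5/2}n$. Then each cluster is listed consecutively, apart from its first $O(\sqrt n\log n)$ vertices.
- **Random initial affinities** (Theorem 2.8). Let the cluster sizes and the edge probabilities $p>q$ be arbitrary, and let $d\ge\log n$ be a given bound on the expected degrees. Then the same holds with $O(\sqrt d\log^{5/2}n/(p-q))$ exceptions per cluster. Given $p$, $q$ and $d$, all clusters larger than a constant times this bound can be recovered exactly in linear time.
- **CAST itself** (Section 3). For fixed $\alpha$, CAST returns the true clustering in $O(n^2)$ time for every fixed cluster structure and every fixed threshold in $(\alpha,1-\alpha)$. With a threshold depending on $k$, it does so for $k\le cn^{1/5}$ equal clusters.

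Several purpose-built algorithms recover clusters of size about $\sqrt n$. They include spectral methods [12], the algorithms of Shamir and Tsur [15], and methods that tolerate small clusters [14, 17]. Their logarithmic factors are better than ours. For sizes $o(\sqrt n)$, no polynomial algorithm is known even for one planted clique.

Much less is known for local rules. Condon and Karp [5], Carson and Impagliazzo [2] and Cohen-Addad et al. [4] analyze such rules for a bounded number of clusters. For growth from the empty set, the closest results are negative. Extending work of Jerrum [9], Chen, Mossel and Zadik [3] showed that the Metropolis process fails to find a planted clique of size $n^a$, for any $a<1$. Gheissari, Jagannath and Xu [8] proved the same for gradient descent with a fixed density threshold. Their positive result, like that of Feige and Ron [7], starts from the whole graph and uses the higher degrees of the clique vertices. Our results show that growth from one vertex reaches the $\sqrt n$ scale, up to logarithms, if it is not stopped early. It does so even when all expected degrees are equal. We know of no earlier recovery guarantee for this rule or for CAST.

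The proof does not follow the trajectory of the algorithm. It treats the vertices of two clusters as random walks that are removed at a common barrier. A comparison inequality, valid however irregular the barrier is, says that the leading cluster has an advantage when summed over each level set of its lead. A supermartingale turns this into a bound on how long two clusters can stay tied.

Section 2 describes the model and analyzes the growth rule. Section 3 treats CAST, and Section 4 discusses what remains open.

## 2 The Growth Algorithm

### 2.1 The Probabilistic Model

Throughout, $n$ is large and logarithms are natural. It is convenient to allow graphs with fewer than $n$ vertices.

**Definition 2.1:** A set $V$ of at most $n$ vertices is partitioned into clusters $T_1,T_2,\dots$ of sizes $s_1,s_2,\dots$. In the random graph $G$, pairs are joined independently, with probability $p$ inside a cluster and $q<p$ otherwise. We write $\Delta=p-q$. The partition is *$s$-balanced* if every cluster either is a singleton or satisfies $|s_i-s|\le3\sqrt{s\log n}$. ∎

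The model of [1] has $p=1-\alpha$ and $q=\alpha$. The planted clique model has $p=1$, $q=1/2$ and one cluster that is not a singleton.

**Definition 2.2:** An ordering of $V$ is *$K$-clustered* if, for every cluster, the vertices that follow its first $K$ vertices occupy consecutive positions. ∎

### 2.2 The Algorithm

> **GROW**
>
> 1. Choose initial affinities $a_0(v)$ in one of two ways.
>    - *Zero start:* $a_0(v)=0$.
>    - *Random start:* the $a_0(v)$ are independent, with $\mathbb P(a_0(v)\ge x)=e^{-\eta x}$ for $x=0,1,\dots$
> 2. Set $C_0=\emptyset$. For $t=0,1,\dots,|V|-1$:
>    - let $a_t(v)=a_0(v)+\deg(v,C_t)$;
>    - pick $v_{t+1}$ uniformly among the vertices outside $C_t$ that maximize $a_t$;
>    - set $C_{t+1}=C_t\cup\{v_{t+1}\}$.
> 3. Return the ordering $v_1,v_2,\dots$

*Figure 1: The growth rule. The zero start is the ADD step of CAST without its threshold.*

We break ties with independent uniform variables $U_t(v)\in(0,1)$. The pick at time $t$ is then the vertex with the largest *score* $a_t(v)+U_t(v)$. We denote this largest score by $b_t$.

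Let $n_i(t)=|C_t\cap T_i|$. A cluster is *unfinished* while it has an unpicked vertex. Edges between unpicked vertices have not yet been examined. Hence, for $v\in T_i$,

$$Y_t(v)=a_t(v)-a_0(v)-qt-\Delta n_i(t)\tag{1}$$

is a martingale with centered Bernoulli increments until $v$ is picked.

### 2.3 Two Competing Clusters

A *schedule* is an integer sequence $c(0),c(1),\dots$ with increments in $\{0,1\}$. Step $u$ is a *$p$-step* if $c(u)=c(u-1)+1$, and a *$q$-step* otherwise. A schedule defines a walk $X_t=X_0+\xi_1+\dots+\xi_t$. The $\xi_u$ are independent Bernoulli variables, with mean $p$ or $q$ according to the type of the step.

Fix real numbers $b_0,b_1,\dots$ and independent uniform variables $U_t$. The walk is *killed* at the first time $\tau\ge0$ with $X_\tau+U_\tau>b_\tau$. We write $P_c$ for its distribution, under the following conventions.

- For the zero start, $c(0)=0$ and $X_0=0$.
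- For the random start, $P_c$ is the infinite measure in which $X_0=x$ has mass $e^{\beta c(0)}(1-e^{-\eta})e^{-\eta x}$ for every $x\in\mathbb Z$. Here

$$e^\beta=\frac{1+p(e^\eta-1)}{1+q(e^\eta-1)}.\tag{2}$$

In the second case, the events $\{\tau\le t\}$ have finite mass, and $P_{c+y}=e^{\beta y}P_c$.

**Lemma 2.3:** *Let $I\subseteq[0,t]$. If $c\ge c'$ on $I$ and $c\le c'$ on $[0,t]\setminus I$, then $P_c(\tau\in I)\ge P_{c'}(\tau\in I)$.*

**Proof:** Assume first that $c(0)=c'(0)$. We couple the two walks, using equal increments at steps of equal type. Every other step moves $c-c'$ by one. Match each step toward zero with the latest unmatched step away from zero.

Consider a matched pair in a positive excursion of $c-c'$. Its increments have law $\mathrm{Ber}(p)\times\mathrm{Ber}(q)$ in $X$ and $\mathrm{Ber}(q)\times\mathrm{Ber}(p)$ in $X'$. These laws differ only by moving mass $\Delta$ from $(0,1)$ to $(1,0)$. So we can make the increments equal, except on an event where they are $(1,0)$ in $X$ and $(0,1)$ in $X'$. Treat negative excursions symmetrically, couple unmatched steps monotonically, and make all these couplings independent.

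Completed pairs contribute nothing to $X_u-X'_u$. The remaining contributions have the sign of $c(u)-c'(u)$. Thus $X\ge X'$ on $I$, and $X\le X'$ off $I$. Use the same $U_u$ for both walks. If $\tau'\in I$, then $X$ is killed by time $\tau'$, and it cannot be killed at an earlier time outside $I$. Hence $\tau\in I$.

For the random start with $c(0)\ne c'(0)$, prepend $|c(0)-c'(0)|$ steps without killing, so that the schedules begin at a common value. A $q$-step multiplies the measure $e^{-\eta x}$ by $1+q(e^\eta-1)$, and a $p$-step multiplies it by $e^\beta$ times as much. A suitable common initial measure therefore gives the required measures at time $0$, and the same coupling applies. ∎

**The Poisson model.** Fix two clusters $T_i,T_j$ and modify them as follows, leaving all other clusters unchanged.

- For the zero start, give each an independent Poisson$(s)$ number of vertices. Put $c_i=n_i$ and $\nu_i(I)=sP_{c_i}(\tau\in I)$.
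- For the random start, put $c_i=\lceil\beta^{-1}\log s_i\rceil+n_i$ and $\nu_i(I)=P_{c_i}(\tau\in I)$. The initial affinities of $T_i$ form a Poisson process on $\mathbb Z$ whose intensity is the measure of $X_0$ under $P_{c_i}$.

Define $c_j$ and $\nu_j$ likewise, and let $\delta=c_i-c_j$. In $\nu_i$ and $\nu_j$, the schedules and the numbers $b_t$ are those of the actual run, treated as constants. We abbreviate $\nu_i(\{t\})$ to $\nu_i(t)$.

The *history* at time $t$ consists of $b_0,\dots,b_{t-1}$, the clusters of $v_1,\dots,v_t$, and all scores up to time $t$ outside $T_i\cup T_j$. Given the history, the unpicked vertices of $T_i$ and $T_j$ form two independent Poisson processes. Their intensities are those of the corresponding walks restricted to $\tau\ge t$. This follows by induction from two standard facts [11]:

- independent increments preserve the Poisson property;
- given the top score and its owner, the points below it are Poisson with the restricted intensity.

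In particular, $\nu_i(t)$ is the intensity mass of $T_i$ above $b_t$ at time $t$.

Let $f_i(u),f_j(u)>0$ be determined by the history at time $u$. Let $f(u)$ equal $f_i(u)$, $f_j(u)$ or $1$, according to whether $v_{u+1}$ lies in $T_i$, in $T_j$ or elsewhere. Put

$$M_t=\prod_{u<t}f(u)\exp\big(-(f_i(u)-1)\nu_i(u)-(f_j(u)-1)\nu_j(u)\big).$$

Each factor is the likelihood ratio of the top score and its owner when the two intensities are multiplied by $f_i(u)$ and $f_j(u)$. So $M_t$ is a nonnegative supermartingale, and for every $L>0$,

$$\mathbb P\big(\sup\nolimits_tM_t>e^L\big)\le e^{-L}.\tag{3}$$

We call the run *$\beta$-regular up to $t$* if, for all $t'\le t$ and all integers $y\ge1$,

$$\nu_i(I_y)\ge e^{\beta y}\nu_j(I_y),\qquad\text{where }I_y=\{u<t':\delta(u)\ge y\},\tag{4}$$

and the same holds with $i$ and $j$ exchanged. This does not require the leader to have an advantage at any particular time. The next lemma shows that it still rules out long ties.

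**Lemma 2.4:** *Let $0<\beta\le1$ and $L\ge\log(4/\beta)$. In the Poisson model, with probability at least $1-e^{-L}$, every $t$ up to which the run is $\beta$-regular satisfies*

$$\delta(t)^2\ge\frac8\beta\Big(\min\{n_i(t),n_j(t)\}-\frac{24L}\beta\Big).$$

**Proof:** Put $\theta=\beta/4$. When $|\delta|=y$, give the leading cluster the weight $g_-(y)=e^{-\theta y}$ and the trailing cluster the weight $g_+(y)=(2+e^{3\theta y})/3$. Both weights equal $1$ at $y=0$, and

$$g_-(y)-g_-(y-1)\le-\theta e^{-\theta y},\qquad g_+(y)-g_+(y-1)\le\theta e^{3\theta y}.$$

Suppose the run is regular up to $t$. Summing by levels, the times with $\delta>0$ contribute to $\sum_{u<t}[(f_i-1)\nu_i+(f_j-1)\nu_j]$ at most

$$\sum_{y\ge1}\theta e^{-\theta y}\big(e^{\beta y}\nu_j(I_y)-\nu_i(I_y)\big)\le0.$$

The times with $\delta<0$ are symmetric. Hence $M_t\ge\prod_{u<t}f(u)$.

Call a pick from $T_i\cup T_j$ *outward* if it moves $|\delta|$ from $y$ to $y+1$, and *inward* if it moves it from $y$ to $y-1$. An outward pick has

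$$\log f=-\theta y=\tfrac\theta2\big(1+y^2-(y+1)^2\big).$$

Since $2e^{-x}+e^{2x}\ge3+3x^2$ for $x\ge0$, an inward pick has

$$\log f\ge\tfrac\theta2\big(1+y^2-(y-1)^2\big)+\log(1+\theta^2y^2).$$

Suppose there are $r$ inward picks before $t$, from levels $y_1,\dots,y_r$. The squares telescope, so outside the event in (3),

$$\tfrac\theta2\,\delta(t)^2\ge W_r:=\tfrac{\theta r}2+\sum_{h\le r}\log(1+\theta^2y_h^2)-L.\tag{5}$$

The same inequality holds at earlier times, which gives $\theta^2y_{h+1}^2\ge2\theta W_h$. The increasing sequence $W_h$ therefore passes through three stages.

1. It is at least $1$ once $h\ge2(L+1)/\theta$.
2. While $1\le W_h\le1/\theta$, its increment is at least $\log(1+2\theta W_h)\ge\theta W_h$. It reaches $1/\theta$ within $\lceil2L/\theta\rceil$ more steps.
3. From then on, each increment is at least $\log3>1$.

Thus $W_r\ge r-6L/\theta$ whenever the right side is positive. The inward picks are exactly those that increase $\min\{c_i,c_j\}$, so $r\ge\min\{n_i(t),n_j(t)\}$. The lemma now follows from (5). ∎

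To return to fixed cluster sizes we use the bound

$$\mathbb P(\mathrm{Poisson}(\mu)=m)\ge\frac1{e\sqrt m}\exp\big(-\mu+m-m\log(m/\mu)\big).\tag{6}$$

### 2.4 The Zero Start

Here $0<q<p\le1$ are fixed, and constants may depend on them. Let $A\ge1$, $\ell\ge\log n$ and $1\le t\le n$. We use a parameter $\kappa$ satisfying

$$\kappa\,(A\ell+\log^{3/2}n)\sqrt t\le\varepsilon_0,\tag{7}$$

where $\varepsilon_0>0$ is a sufficiently small constant.

An extra pick raises the affinities of a cluster, but it also uses up its best candidates sooner. The next lemma shows that the first effect is the stronger one while few walks have been killed.

**Lemma 2.5:** *Assume (7). Suppose that $c(w)\le A\ell\sqrt w$ and $P_c(\tau\le w)\le\kappa\sqrt{w+1}$ for all $w\le t$. Let $\tilde c$ be obtained from $c$ by changing a $q$-step $u\le t$ into a $p$-step. Then*

$$P_{\tilde c}(\tau=t)\ge e^{\Delta/(14\sqrt t)}P_c(\tau=t).$$

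**Proof:** Write $P^0$ and $P^1$ for $P_c$ conditioned on $\xi_u=0$ and on $\xi_u=1$.

*1. The step has little influence on survival.* For a $q$-step $u'$ and an event $E$, put

$$D_{u'}(E)=P_c(E\mid\xi_{u'}=1)-P_c(E\mid\xi_{u'}=0)=\frac{\mathbb E[1_E(\xi_{u'}-q)]}{q(1-q)}.$$

Let $u_0$ be the first $q$-step. For a later $q$-step $u'$,

$$D_{u_0}(E)-D_{u'}(E)=P_c(E\mid\xi_{u_0}=1,\xi_{u'}=0)-P_c(E\mid\xi_{u_0}=0,\xi_{u'}=1).$$

The first conditioned walk is the second one raised by one on $[u_0,u')$. This has two consequences. First, $D_u(\tau\le t)\le D_{u_0}(\tau\le t)$. Second, the event $E_w=\{w\le\tau<2w,\ \tau\le t\}$ satisfies $D_{u_0}(E_w)\le D_{u'}(E_w)$ for all $q$-steps $u'\le w$.

Let $w_0=\lceil4A^2\ell^2\rceil$. For $w_0\le w\le t$, at least half of the first $w$ steps are $q$-steps. Let $Z$ be the sum of $\xi_{u'}-q$ over these steps. Hoeffding's inequality gives $P_c(Z>\sqrt{2w\log n})\le n^{-4}$. Averaging over $u'$,

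$$D_{u_0}(E_w)\le\frac{2\big(P_c(E_w)\sqrt{2w\log n}+wn^{-4}\big)}{q(1-q)w}=O\big(\kappa\sqrt{\log n}+n^{-4}\big).$$

Also, $D_{u_0}(\tau<w_0,\ \tau\le t)\le\kappa\sqrt{w_0}/q$. Summing over $w=w_0,2w_0,4w_0,\dots$ and using (7) gives

$$P^1(\tau\le t)-P^0(\tau\le t)\le\frac1{12\sqrt t}.\tag{8}$$

*2. The step raises the survivors.* We have $P^1(\tau\le t)\le\kappa\sqrt{t+1}/q\le1/4$. By Chebyshev's inequality, $X_t$ is within $\sqrt t$ of its mean with $P^1$-probability at least $3/4$. So some integer $x_0$ satisfies

$$P^1(X_t=x_0+1,\ \tau>t)\ge\frac1{6\sqrt t}.$$

For $z\in\{0,1\}$, put $m_z=P^z(X_t>x_0,\ \tau>t)$. Couple $P^0$ and $P^1$ by sharing all variables except $\xi_u$. Then (8) gives

$$m_1\ge m_0+\frac1{6\sqrt t}-\frac1{12\sqrt t}=m_0+\frac1{12\sqrt t}.\tag{9}$$

*3. The gain is largest at the barrier.* Put $\rho_z(x)=P^z(X_t=x,\ \tau\ge t)$. A standard total positivity argument [10] shows that

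$$\rho_1(x)\rho_0(x')\ge\rho_0(x)\rho_1(x')\qquad\text{for }x\ge x'.\tag{10}$$

Indeed, the distribution of the surviving walk just before step $u$ is log-concave. It arises from a point mass by Bernoulli convolutions and by multiplications with sequences of the form $\dots,1,1,f,0,0,\dots$, where $0\le f\le1$. This gives the analogue of (10) at time $u$. The inequality is preserved by multiplication with a common nonnegative function. Expanding both sides shows that it is also preserved by a common Bernoulli convolution.

Let $\pi(x)=\mathbb P(x+U_t>b_t)$. The product $\pi(x)(1-\pi(x'))$ vanishes unless $x\ge x'$. Multiply (10) by it, and sum over all $x$ and all $x'>x_0$. We obtain $P^1(\tau=t)\,m_0\ge P^0(\tau=t)\,m_1$. By (9) and $m_0\le1$,

$$P^1(\tau=t)\ge\Big(1+\frac1{12\sqrt t}\Big)P^0(\tau=t).$$

It follows that

$$P_{\tilde c}(\tau=t)-P_c(\tau=t)=\Delta\big(P^1(\tau=t)-P^0(\tau=t)\big)\ge\frac\Delta{13\sqrt t}P_c(\tau=t),$$

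which implies the lemma. ∎

**Lemma 2.6:** *Assume (7). Suppose that both $c=c_i$ and $c=c_j$ satisfy $c(w)\le A\ell\sqrt w$ and $P_c(\tau\le w)\le\frac\kappa2\sqrt{w+1}$ for all $w<t$. Then the run is $\beta$-regular up to $t$, with $\beta=\Delta/(14\sqrt t)$.*

**Proof:** Maxima and minima of schedules are schedules. Define

$$c^h=\max\{c_j,\min\{c_i,c_j+h\}\}\quad(h=0,1,\dots),\qquad c^*=\max\{c_i,c_j\}.$$

We first check that each $c^h$ satisfies the hypotheses of Lemma 2.5 at times $w<t$. Since $c^h\le c^*$, Lemma 2.3 gives $P_{c^h}(\tau\le w)\le P_{c^*}(\tau\le w)$. Now apply Lemma 2.3 to $\{u\le w:\delta(u)\ge0\}$ and to its complement in $[0,w]$. This gives

$$P_{c^*}(\tau\le w)\le P_{c_i}(\tau\le w)+P_{c_j}(\tau\le w)\le\kappa\sqrt{w+1}.$$

Fix a set $I_y$ as in (4). We have $c_i\ge c^y$ on $I_y$, and $c_i\le c^y$ at the other times before $t'$. Hence

$$P_{c_i}(\tau\in I_y)\ge P_{c^y}(\tau\in I_y).\tag{11}$$

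Let $w\in I_y$ and $1\le h\le y$, and let $u\le w$ be the first time with $\delta(u)=h$. Then $u$ is a $q$-step of $c^{h-1}$. Changing it into a $p$-step gives a schedule $\tilde c\ge c^h$ with $\tilde c(w)=c^h(w)$. By Lemma 2.3 with $I=\{w\}$, followed by Lemma 2.5,

$$P_{c^h}(\tau=w)\ge P_{\tilde c}(\tau=w)\ge e^\beta P_{c^{h-1}}(\tau=w).$$

Iterate down to $c^0=c_j$, sum over $w\in I_y$, and use (11). This proves (4). The case with $i$ and $j$ exchanged is symmetric. ∎

Put $K(t)=A\ell\sqrt t$ and $R(t)=2\sqrt{t\ell}$. A cluster *takes off* at the first time $t\ge1$ with $n_i(t)\ge K(t)$.

**Theorem 2.7:** *Fix $0<q<p\le1$. There are constants $A,B$ with the following property. Let $\ell\ge\log n$ and $1\le t^*\le n$, and let the partition be $s$-balanced with*

$$s\ge B\ell(\ell+\log^{3/2}n)\sqrt{t^*}.$$

*Run GROW with the zero start. With probability $1-O(e^{-2\ell})$:*

*(i) $|Y_t(v)|\le R(t)$ for all $t$ and all $v\notin C_t$.*

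*(ii) Whenever a cluster takes off at a time $t\le t^*$, every other unfinished cluster has at most $K(t)/2$ picked vertices. The remaining vertices of the cluster that took off are picked next.*

*In particular, if $s\ge2B\sqrt n\log^{5/2}n$, then the ordering is $O(\sqrt n\log n)$-clustered with probability $1-O(n^{-2})$.*

**Proof:** Part (i) follows from the Azuma–Hoeffding inequality and a union bound.

Put $L=30\ell$. For each pair of clusters that are not singletons, consider the following events in the Poisson model.

- The conclusion of Lemma 2.4 holds with $\beta=\Delta/(14\sqrt t)$, for each $t\le n$.
- For all $w$, we have $\nu_i([0,w])\le2(n_i(w+1)+L)$, and likewise for $j$.

The second event follows from (3) with the constant weights $f_i=1/e$ and $f_j=1$, and symmetrically. The total failure probability is at most $(n+2)e^{-L}$. By (6), the two Poisson sizes equal $s_i$ and $s_j$ with probability at least $n^{-20}$. Conditioning on this gives the true model. So, with probability $1-O(e^{-2\ell})$, these events hold in the true run for all pairs. Assume that they do, and that (i) holds.

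We prove (ii) by induction on the take-off time. Let $T_i$ take off at $t\le t^*$, and suppose that another unfinished cluster $T_j$ has $n_j(t)>K(t)/2$. By induction, $T_j$ has not taken off. For $w<t$, both clusters therefore have at most $K(w)$ picked vertices at time $w$. If $A\ge31$, the second event gives

$$\nu_i([0,w]),\ \nu_j([0,w])\le4A\ell\sqrt{w+1}.$$

Take $\kappa=8A\ell/s$. Then (7) holds if $B\ge8A^2/\varepsilon_0$. By Lemma 2.6, the run is $\beta$-regular up to $t$, with $\beta=\Delta/(14\sqrt t)$.

Let $w<t$ be the last time at which the pick increased $\min\{n_i,n_j\}$. At time $w$ this minimum is $n_j(t)-1$. The trailing cluster was picked while the leading one was unfinished, so (i) gives $\Delta|\delta(w)|\le2R(t)$. Lemma 2.4 now yields

$$\frac{16t\ell}{\Delta^2}\ge\delta(w)^2\ge\frac{112\sqrt t}\Delta\Big(\frac{A\ell\sqrt t}2-1-\frac{10080\,\ell\sqrt t}\Delta\Big).$$

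This is false when $A$ is a sufficiently large constant. So every other unfinished cluster has at most $K(t)/2$ picked vertices.

Since $t\ge K(t)$, we have $\sqrt{\ell/t}\le1/A$. Hence, for every $x\ge0$,

$$2R(t+x)\le4\sqrt{t\ell}+2x/A<\Delta\big(K(t)/2+x\big).\tag{12}$$

After $x$ further picks from $T_i$, its lead over every other unfinished cluster is at least $K(t)/2+x$. By (i) and (12), the next pick is again in $T_i$, unless $T_i$ is finished. This proves (ii).

For the last statement, take $\ell=\log n$ and $t^*=n$. A cluster has taken off by the time $\lceil K(n)\rceil$ of its vertices are picked. ∎

### 2.5 The Random Start

With the random start, multiplying the size of a cluster by $e^{\beta y}$ is the same as giving it a lead of $y$. This removes all assumptions on the sizes. Exponential initial shifts have been used for a different purpose in graph decomposition [13].

Let $0\le q<p\le1$ be arbitrary, possibly depending on $n$. Suppose we are given a number

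$$d\ge\max\{\log n,\ qn+\Delta\max\nolimits_is_i\}.$$

Put $\ell=\log n$, $R=6\sqrt{d\ell}$ and $\eta=1/(4R)$. The number $\beta$ in (2) satisfies $\Delta\eta/2\le\beta\le2\Delta\eta$. Define

$$m=\lceil200\ell^2/\beta\rceil,\qquad K=11m=O\Big(\frac{\sqrt d\,\log^{5/2}n}{p-q}\Big).$$

**Theorem 2.8:** *For every partition, GROW with this random start returns a $K$-clustered ordering with probability $1-O(n^{-2})$.*

**Proof:** We may assume $m\le n$. Put $\lambda=\sqrt{\ell/d}$, so that $2\eta\le\lambda\le1$. A Bernoulli variable $\xi$ of mean $r$ satisfies $\mathbb Ee^{\pm\lambda(\xi-r)}\le e^{\lambda^2r}$. The means of the increments of any affinity sum to at most $d$. The maximal inequality therefore gives

$$\mathbb P\big(\sup\nolimits_t|Y_t(v)|\ge R+x\big)\le2n^{-5}e^{-\lambda x}\qquad(x\ge0).\tag{13}$$

Call a cluster *large* if it has at least $10m$ vertices. With probability $1-O(n^{-2})$, the following hold:

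- every vertex has $a_0(v)\le3\ell/\eta$, and has $|Y_t(v)|\le R$ while it is unpicked;
- every large cluster has more than $2m$ vertices with $a_0(v)\ge2R+1$.

The second statement uses $\mathbb P(a_0(v)\ge2R+1)\ge1/2$. By the first, if $T_j$ is picked at time $t$ while $T_i$ is unfinished, then

$$n_i(t)-n_j(t)\le(3\ell/\eta+2R)/\Delta\le8\ell/\beta<m.\tag{14}$$

Fix two large clusters and consider the Poisson model. Lemma 2.3, applied to $c_i$ and $c_j+y$, gives

$$\nu_i(I_y)\ge P_{c_j+y}(\tau\in I_y)=e^{\beta y}\nu_j(I_y).$$

So the run is always $\beta$-regular, and we may apply Lemma 2.4 with $L=6\ell$.

The number of points of $T_i$ with nonnegative initial affinity is Poisson, with mean between $s_i$ and $e^\beta s_i$. Since $s_i\beta^2\le4d\eta^2\le1$, inequality (6) shows that this number equals $s_i$ with probability at least $1/(e^2\sqrt n)$. Condition on this event for both clusters. The conclusion of Lemma 2.4 then fails with probability $O(n^{-5})$.

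The conditioned model is the true model together with extra points of negative initial affinity, which we call *ghosts*. Let the ghosts receive increments along the true run. By (13), the expected number of ghosts of $T_i$ that ever reach $qt+\Delta n_i(t)+R$ is at most

$$\sum_{x\ge1}3n\eta e^{\eta x}\cdot2n^{-5}e^{-\lambda x}=O(n^{-4}).$$

While $n_i(t)\le2m$, some unpicked true vertex of $T_i$ has affinity at least $qt+\Delta n_i(t)+R+1$. So, outside an event of probability $O(n^{-4})$, no ghost is picked while $n_i,n_j\le2m$. Until then, the conditioned run agrees with the true run. A union bound shows that, with probability $1-O(n^{-2})$, the inequality of Lemma 2.4 holds in the true run for all large pairs at all such times.

We claim that two unfinished large clusters always have $\min\{n_i,n_j\}\le m$. Otherwise, let $w$ be the time at which the pick raises this minimum from $m$ to $m+1$. By (14), both counts are at most $2m$ at time $w$. The initial values of the two schedules differ by at most $\ell/\beta+1$, so $|\delta(w)|\le10\ell/\beta$. But Lemma 2.4 gives

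$$\delta(w)^2\ge\frac8{\beta^2}(200\ell^2-144\ell)>\frac{100\ell^2}{\beta^2},$$

a contradiction.

Finally, suppose that $T_i$ is unfinished and $n_i(t)\ge11m$. Every other unfinished cluster, large or not, has at most $10m$ picked vertices. By (14), the next pick lies in $T_i$. ∎

To turn the ordering into a clustering, we classify vertices against cores, as in [1] and [14]. We count arithmetic operations and random draws at unit cost.

**Corollary 2.9:** *Given $p$, $q$ and $d$, there is an algorithm that, with high probability, runs in $O(n+|E|)$ time, outputs only true clusters, and outputs every cluster of size at least $20K$.*

**Proof:** If $K>n$, output nothing. Otherwise split $V$ into $V_1$ and $V_2$ by fair coins, and run GROW on $V_1$. If the unpicked vertices are kept in buckets by affinity, this takes linear time [16].

The *excess* of the vertex $v\in T_i$ picked at time $t$ is $a_t(v)-a_0(v)-qt$. It is within $R<\Delta K$ of $\Delta n_i(t)$. Open a core at a pick with excess at least $4\Delta K$. Close it just before the next pick with excess below $2\Delta K$, or at the end of the run.

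When a core opens, $n_i>3K$. So the rest of $T_i\cap V_1$ follows, with excess above $2\Delta K$. The next pick belongs to a cluster with at most $K$ picked vertices, and it closes the core. Thus each core lies in one cluster. Conversely, every vertex of $T_i\cap V_1$ after its first $5K$ lies in the core of $T_i$. Discard cores smaller than $K$. With high probability, every cluster of size at least $20K$ keeps its core.

For each remaining core $W\subseteq T_i$, select the vertices of $V_2$ with at least $(p+q)|W|/2$ neighbors in $W$. Then apply the same test to $V_1$, with the selected set in place of $W$. For a set $W\subseteq T_i$ of size at least $K/4$ that is independent of the tested edges, each test errs with probability at most

$$e^{-\Delta^2|W|/(8p)}\le e^{-\Delta^2|W|^2/(8d)}\le n^{-5}.$$

This bound applies to the cores and, with high probability over the split, to the corresponding sets $T_i\cap V_2$. So the two tests return $T_i\cap V_2$ and $T_i\cap V_1$. Each test is carried out for all clusters in one scan of the edges. ∎

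## 3 The Practical Heuristic

### 3.1 Algorithm CAST

CAST [1] takes a symmetric similarity matrix $S$ with entries in $[0,1]$ and a threshold $\varphi<1$. We assume $S(v,v)=1$. The affinity of $v$ to the current set $C$ is $\sum_{x\in C}S(v,x)$. It is *high* if it is at least $\varphi|C|$, and *low* otherwise.

A *round* starts with $C=\emptyset$ and alternates two loops until neither changes $C$.

- ADD inserts an unassigned element of maximum affinity, for as long as that affinity is high.
- REMOVE deletes a member of minimum affinity, for as long as that affinity is low.

The set $C$ is then output, and a new round starts on the unassigned elements. Each insertion or deletion costs $O(n)$ time. We do not use the optional reassignment pass described in [1].

**Proposition 3.1:** *On every such input, CAST halts after at most $n^2$ insertions and deletions.*

**Proof:** Let $\Phi(C)=\sum_{\{v,x\}\subseteq C}(S(v,x)-\varphi)$, summed over pairs of distinct elements. An insertion does not decrease $\Phi$, and a deletion increases it by more than $1-\varphi$. Also, $\Phi(C)\le(1-\varphi)\binom{|C|}2$. So each round ends, and a round with output $C$ has at most $\binom{|C|}2$ deletions. The output is nonempty, since a sole member has high affinity. In total there are at most $\binom n2$ deletions, and exactly $n$ more insertions than deletions. ∎

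### 3.2 Recovery Results

From now on, $0<\alpha<1/2$ is fixed, $p=1-\alpha$ and $q=\alpha$. The graph has exactly $n$ vertices, $S$ is its adjacency matrix with ones on the diagonal, and ties are broken uniformly at random.

**Theorem 3.2:** *There is a constant $c=c(\alpha)>0$ with the following property. Suppose there are $k$ clusters of size $s=n/k$, and let $\varphi=q+\Delta/(2k)$.*

*(a) If $k\le cn^{1/5}$, then with high probability CAST returns the true clustering in $O(n^2)$ time.*

*(b) If $k\le cn^{1/3}\log^{-2/3}n$, then with high probability its first output is a true cluster.*

**Proof:** Take $\ell=k+\log n$ in case (a), and $\ell=\log n$ in case (b). Put $t^*=\lceil(Ak\ell)^2\rceil$. By choosing $c$ small, we make both $k^2\ell^2$ and $k\ell^2(\ell+\log^{3/2}n)$ as small a constant fraction of $s$ as we wish. Then Theorem 2.7 applies, and

$$t^*+1+2k\sqrt{s\log n}\le\frac{\Delta s}4,\qquad\zeta:=\Delta K(t^*)+6\sqrt{s\ell}+1<\frac{\Delta s}{4k}.\tag{15}$$

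In case (a), assign tie-breaking variables in advance to each of the $2^k$ unions of clusters. Since $2^ke^{-2\ell}=o(1)$, the conclusions of Theorem 2.7 hold on all these unions at once. In case (b) we need them only on $V$.

Hoeffding's inequality and union bounds give two further properties with high probability.

- The affinity of every vertex to every cluster is within $2\sqrt{s\log n}$ of $ps$ or $qs$, as appropriate.
- Every set $J$ spans at most $|J|^{3/2}\sqrt{\log n}$ more edges than its expectation.

Consider a round on a union $V'$ of $k'\le k$ clusters.

1. *ADD reaches a take-off.* For $t\le t^*$, the first property and (15) show that at least $t(qk's+\Delta s/2)$ edges join $C_t$ to $V'\setminus C_t$. So some unassigned vertex has affinity at least $\varphi t$, and ADD follows GROW until time $t^*$. At that time some cluster has at least $t^*/k\ge K(t^*)$ picked vertices. Let $T_i$ be the first cluster to take off.

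2. *ADD takes all of $T_i$.* GROW picks the rest of $T_i$ next. During these steps $n_i(t)\ge t/k$, and (12) gives $\Delta n_i(t)>2R(t)$. The picked affinities are thus at least $qt+\Delta n_i(t)/2\ge\varphi t$.

3. *ADD stops.* Now $C=T_i\cup J$ with $|J|\le t^*$, and $J$ has at most $K(t^*)/2$ vertices from any one cluster. Every unassigned vertex has affinity at most $q|C|+\zeta<\varphi|C|$.

4. *REMOVE deletes exactly $J$.* Let $J'\subseteq J$. Every member of $T_i$ has affinity at least $ps-\zeta\ge\varphi(s+|J'|)$ to $T_i\cup J'$. If $J'$ is nonempty, the second property gives a vertex of $J'$ with at most $q|J'|+\Delta K(t^*)/2+2\sqrt{|J'|\log n}$ neighbors in $J'$. Its affinity is at most $q(s+|J'|)+\zeta$, which is low. So the deletions continue until $J$ is gone, and they never touch $T_i$.

No outside vertex has high affinity to $T_i$. The round therefore outputs $T_i$ after at most $s+2t^*\le2s$ moves. This proves (b), and induction on the rounds proves (a). ∎

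Our last result covers the setting of [1], including the threshold $1/2$ used in its simulations. It uses Rubin's theorem [6, Appendix]. Suppose an urn has finitely many colors, and color $i$ is drawn with probability proportional to $w_i(h)$ after $h$ earlier draws of that color. If $\sum_h1/w_i(h)<\infty$ for every $i$, then almost surely all but finitely many draws have the same color.

**Theorem 3.3:** *Fix $\varphi\in(\alpha,1-\alpha)$, and let the cluster sizes be fixed positive fractions of $n$. With high probability, CAST returns the true clustering in $O(n^2)$ time.*

**Proof:** There are boundedly many unions of clusters, so it suffices to treat one round on a fixed union. Put

$$r=\lfloor\log\log n\rfloor,\qquad t_1=\Big\lfloor\frac{\log n}{2\log(1/q)}\Big\rfloor,\qquad t_2=\lceil\log^2n\rceil.$$

Let $\gamma>0$ be a small constant. For a set $W$ of size at most $t_2$, a cluster and an integer $x$, count the vertices of the cluster outside $W$ that have at least $x$ neighbors in $W$. By Chernoff's inequality and a union bound, with high probability all such counts with mean at least $n^{\gamma/2}$ are within a factor $1\pm n^{-\gamma/5}$ of their means.

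1. *Times $t<t_1$.* ADD picks a uniformly random common neighbor of $C_t$. It lies in $T_i$ with probability proportional to $(1+O(n^{-\gamma/5}))s_i(p/q)^{n_i(t)}$. These picks can be coupled with the exact urn, with failure probability $o(1)$. By Rubin's theorem, with high probability all but $r$ of them lie in one cluster, say $T_1$.

2. *Times $t_1\le t<t_2$.* Suppose all picks since time $t_1$ were in $T_1$. Put $\mu(x)=n\,\mathbb P(\mathrm{Bin}(t,p)\ge x)$, and let $x$ be the largest integer with $\mu(x)\ge n^\gamma$. Then $x\ge pt-1\ge\varphi t$. Changing $r$ Bernoulli means from $p$ to $q$ multiplies any probability by at least $(q/p)^r$. So $T_1$ has at least $n^{-o(1)}\mu(x)$ unpicked vertices of affinity at least $x$.

   Call a vertex a *rival* if it has affinity at least $x$ and its cluster has at most $r$ picked vertices. The expected number of rivals is at most
   $$n\,\mathbb P(\mathrm{Bin}(t,q)\ge x-r)\le e^{-\Omega(t)}\mu(x-r)\le n^{-c'}\mu(x).$$
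   The first inequality uses the likelihood ratio of the two binomial laws. The second uses $\mu(z-1)=O(t\mu(z))$ for $z\le t$. The constant $c'>0$ does not depend on $\gamma$, and we take $\gamma\le c'/2$.

   If $x<t$, then $\mu(x)=O(tn^\gamma)$, so a rival exists with probability $n^{-\Omega(1)}$. If $x=t$, rivals can only tie, and one is chosen with probability at most $n^{-c'+o(1)}$. A union bound over $t$ shows that all these picks lie in $T_1$.

3. *Times $t\ge t_2$.* By the Azuma–Hoeffding inequality, all the martingales (1) are at most $2\sqrt{t\log n}=o(t)$ in absolute value. Unpicked vertices of $T_1$ thus have affinity $(p+o(1))t$, and all other unpicked vertices have affinity $(q+o(1))t$. So ADD takes the rest of $T_1$ and stops.

Now $C$ consists of $T_1$ and at most $r$ other vertices. By Hoeffding's inequality, members of $T_1$ have affinity $(p+o(1))|C|$, and all other vertices have affinity $(q+o(1))|C|$. REMOVE deletes the extra vertices, and the round outputs $T_1$ after $O(n)$ moves. ∎

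## 4 Discussion

The growth rule of CAST does not need a good seed. The set it builds may begin with a long stretch of unrelated vertices, but ties between clusters within that stretch are unstable, and one cluster takes over. This suggests that the threshold should be low enough to let the stretch form. Theorem 2.7 includes the planted clique model, so its exponent $1/2$ cannot be lowered, while still listing most of each cluster consecutively, unless the planted clique conjecture fails.

Three questions remain open.

1. With the zero start and polynomially many clusters, we need nearly equal sizes. We remove this assumption only by randomizing the initial affinities.
2. We do not claim that the exponents in Theorem 3.2 are sharp. The gap between $1/5$ and $1/3$ comes from the union bound over the clusters removed in earlier rounds.
3. Similarities computed from expression vectors have dependent errors. Our proofs use independent errors, and do not cover that case.
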